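# Noise Tolerance of Data-driven Consensus Control of Heterogeneous Single-input Agents: One- and Two-way Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how accurate stacked state-input data must be to certify a relative-feedback consensus protocol, and whether heterogeneity helps. We consider discrete-time single-input agents in a common companion form, with bounded poles kept away from the unit circle. Graphs have bounded degree, and protocols are linear, time-invariant, and communicate at every step. Up to the conditioning of the data, and provided that the noise does not exhaust its bound, the admissible noise level lies between the reciprocal of the optimal $\mathcal H_\infty$ gain and an optimal real stability radius. On directed trees, both stay away from zero as the network grows if and only if the value $\Lambda$ of a linear program over harmonic functions stays bounded. If the tree has polynomial growth and each follower has one unstable pole, both equal $e^{-\Lambda}$ up to powers of $2+\Lambda$. Under the same two conditions, an equally sharp formula holds for two-way links. For a long chain whose unstable poles alternate between $\lambda>1$ and $\lambda+\delta$, with $\delta\to0$, the admissible level is exponentially small in the length under static one-way gains. It is $\exp\big(-(1+o(1))\pi(\lambda^2-1)\log\lambda/(2\delta)\big)$ under the best one-way filters, and $\delta^{1+o(1)}$ with two-way links. The consensus guarantees persist under dynamic event-triggering with small thresholds.

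## I. Introduction

Consensus protocols for multi-agent systems (MASs) are increasingly designed from measurements instead of models. Noisy measurements determine only a set of systems, and they are called informative if one controller works for the whole set [3], [4]. For heterogeneous leader-following MASs, Wang, Sun, Wang, and Chen [1] stack all agents into one regression and describe this set as in [2]. They give sufficient linear matrix inequalities for a protocol in which the leader feeds back its own state and the followers use only state differences. Transmissions are scheduled by a dynamic event-triggering scheme (ETS) of the type introduced in [5].

Sufficient conditions do not reveal how much noise such a design can tolerate. For a single system, learning to stabilize can be exponentially hard in the dimension [6]. In [1] there is a specific source of difficulty. The stacked set contains small couplings between distant agents, and relative feedback may amplify them along the graph.

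Such amplification is the subject of string stability. It is established for identical vehicles and controllers in [7], and for classes of heterogeneous formations in [8]. For identical agents with an exponentially unstable pole, no fixed symmetric bidirectional compensator keeps the sensitivity bounded at all lengths [9]. For identical integrator chains, heterogeneous *controllers* can remove the amplification [10]. Heterogeneity of the *agents* is often treated as a disturbance [11], although it is known to promote stability in some coupled systems [12], [13]. We know of no earlier matching upper and lower bounds on the robustness that a mismatch of unstable poles makes possible.

This paper gives such bounds for the agents of Section II-A. The contributions are as follows.

- **c1)** For directed trees of bounded degree, we give a necessary and sufficient condition for robustness independent of the network size. With one unstable mode per follower and polynomial growth, we determine the exponent up to a logarithmic term.
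- **c2)** For chains with one unstable pole per follower, we compute this exponent by a scalar recursion. We also show that a mismatch $\delta$ yields length-independent robustness over one-way links only if the filter order is $\Omega(1/\delta)$.
- **c3)** For two-way graphs of polynomial growth with one unstable pole per follower, we determine the exponent to the same accuracy. We then convert the bounds into conditions for data informativity. The converse does not assume a common Lyapunov function.

Section II formulates the problem. Section III presents the model-based results and then the data-driven ones. Section IV gives an example, and Section V concludes.

*Notation.* The unit circle is $\mathbb T$, with normalized arc length $dm$, and $\mathbb E:=\{|z|>1\}\cup\{\infty\}$. The Poisson integral of $f$ on $\mathbb E$ is $P[f]$. A rational function is stable if it has no pole in $\overline{\mathbb E}$. The imaginary unit is $\jmath$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes positive constants that depend only on the parameters $n,s,\kappa$ below, and never on the number of agents.

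## II. Problem Formulation

### A. Description of MASs

Consider a leader $0$ and followers $1,\dots,N$ on a directed graph $\mathcal G$. Agent $i$ receives information from the agents in $\mathcal N_i$. The leader receives none and is the root of a spanning tree. Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$. The dynamics are

$$x_i(t+1)=A_ix_i(t)+Bu_i(t)+w_i(t),\qquad A_i=J+Bf_i^\top, \tag{1}$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R$, $J$ is the upper shift matrix, and $B=[0\ \cdots\ 0\ 1]^\top$. After a common change of coordinates, this covers controllable single-input agents whose differences enter through a common input vector.

**Assumption 1.** For some $s\in(0,1/2]$, every eigenvalue of every $A_i$ satisfies $|\lambda|\le1-s$ or $1+s\le|\lambda|\le1/s$. With directions ignored, every agent has at most $\kappa$ neighbors.

Assumption 1 holds throughout. We say that $\mathcal G$ has *polynomial growth* if, with directions ignored, every ball of radius $d$ contains at most $(1+d)^\kappa$ agents.

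Let $\mathcal U_i$ be the multiset of unstable eigenvalues of $A_i$. Put

$$y_i:=B^\top x_i,\qquad \psi(z):=[z^{1-n}\ \cdots\ z^{-1}\ 1]^\top,\qquad a_i(z):=z^{1-n}\det(zI-A_i).$$

Then $(zI-A_i)\psi=a_iB$, and $C^{-1}\le|a_i|\le C$ on $\mathbb T$.

### B. Data-driven representation for MASs

Stack all agents into vectors $x,u,w$, and let $\zeta:=[x^\top\ u^\top]^\top$. We have $\rho$ samples $\zeta(T)$ with successor states $x_+(T)$, from one or several runs of (1). The noise satisfies $\|w(T)\|\le\bar w$.

For a candidate stacked model $\Theta$, write $\tilde w(T):=x_+(T)-\Theta\zeta(T)$. For weights $q_T\ge0$ summing to one, define

$$\Sigma_q:=\Big\{\Theta\ \Big|\ \sum_Tq_T\,\tilde w(T)\tilde w(T)^\top\preceq\bar w^2I\Big\}.$$

Up to the passage to leader-follower errors, this is the representation of [1, Remark 1 and Lemma 1] with identity noise matrices. The intersection $\Sigma$ of all $\Sigma_q$ is the exact set of models consistent with the pointwise bound.

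### C. Distributed event-triggered control

A *protocol* $K$ is a law

$$u_0=K_0(z)x_0,\qquad u_i=\sum_{j\in\mathcal N_i}K_{ij}(z)(x_i-x_j),\quad i\ge1, \tag{2}$$

with minimally realized proper real rational filters. Constant filters give the law of [1]. The protocol is *stabilizing* if the closed-loop state matrix is Schur. As in [1], consensus is sought through stability of the whole network.

In the event-triggered implementation, each $x_i$ in (2) is replaced by its last broadcast value $\hat x_i$. With $e_i:=x_i-\hat x_i$, put

$$\varrho_0:=\sigma\|\hat x_0\|^2-\|e_0\|^2,\qquad \varrho_i:=\sigma\sum_{j\in\mathcal N_i}\|\hat x_i-\hat x_j\|^2-\|e_i\|^2.$$

Agent $i$ broadcasts if $\alpha_1\eta_i+\varrho_i<0$. Within a time step the tests are repeated until none fires, and each agent fires at most once. Then

$$\eta_i(t+1)=(1-\alpha_2)\eta_i(t)+\varrho_i(t),\qquad \eta_i(0)\ge0, \tag{3}$$

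where $\sigma,\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2\le1$. This is the ETS of [1] with unit sampling period and identity weights.

### D. Problem statement

**Problem 1 (Noise tolerance).** Call the data *informative* if one protocol (2) stabilizes every model in $\Sigma$. Determine, from the graph and the poles, how small $\bar w$ must be for the data to be informative.

Two quantities will bracket the answer. For a stabilizing $K$, let $\gamma(K)$ be the $\mathcal H_\infty$ norm from $w$ to $\zeta$. Let $r(K)$ be the supremum of all $r$ such that the loop stays Schur under every single coupling

$$w_j=\mu By_i,\qquad i,j\ge1,\quad \mu\in[-r,r]. \tag{4}$$

Put $\gamma^*:=\inf_K\gamma(K)$ and $r^*:=\sup_Kr(K)$. The small-gain theorem gives $1/r^*\le\gamma^*$.

## III. Main Results

We estimate $r^*$ and $\gamma^*$ for one-way links in Sections III-A and III-B, and for two-way links in Section III-C. Section III-D returns to Problem 1. Three lemmas are needed first.

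Let $\Phi=[\Phi_{ij}]$ be the closed-loop transfer matrix from $v$ to $y$ when $w_j=Bv_j$ for all $j$. For such disturbances $x_i=\psi y_i$. With $k_{ij}:=-K_{ij}\psi$, the followers therefore obey

$$a_iy_i+\sum_{j\in\mathcal N_i}k_{ij}(y_i-y_j)=v_i. \tag{5}$$

A disturbance crosses at most one link per step, so $\Phi_{ij}=O(z^{-d(j,i)-1})$ at infinity.

The first lemma combines the slit-plane view of gain margins [14] with a classical $H^p$ estimate [15, Ch. 3].

**Lemma 1 (Real perturbations).** If $0<r<r(K)$, then $r\le C$ and

$$\int_{\mathbb T}|\Phi_{ij}|^{1/3}dm\le3r^{-1/3},\qquad i,j\ge1. \tag{6}$$

Moreover, every stable $F$ with $F=O(z^{-k})$ at infinity satisfies

$$|F(\lambda)|\le C|\lambda|^{-k}\Big(\int_{\mathbb T}|F|^{1/3}dm\Big)^3,\qquad|\lambda|\ge1+s. \tag{7}$$

*Proof.* Coupling (4) multiplies the characteristic polynomial by $1-\mu\Phi_{ij}$. Hence $1+r\Phi_{ij}$ omits $(-\infty,0]$ on $\overline{\mathbb E}$. Its principal cube root $Q$ is analytic there, with $Q(\infty)=1$ and $|Q|\le2\operatorname{Re}Q$. Thus $\int|Q|dm\le2$, and (6) follows from $|r\Phi_{ij}|^{1/3}\le1+|Q|$.

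Inequality (7) holds because $|z^kF|^{1/3}$ is subharmonic and the Poisson kernel is at most $C$ for $|\lambda|\ge1+s$. Applying it to $\Phi_{ii}=z^{-1}+O(z^{-2})$ and letting $\lambda\to\infty$ gives $r\le C$. ∎

**Lemma 2 (Scalar reduction).** If $K_0=-(z-a_0)B^\top$ and $K_{ij}=-k_{ij}B^\top$ form a stabilizing protocol, then $\gamma(K)\le C(1+\|\Phi\|_\infty)$.

*Proof.* The first $n-1$ rows of (1) give $x_i=\psi y_i+Yw_i$, where $Y$ is a fixed matrix polynomial in $1/z$. The last row gives $a_iy_i=u_i+v_i$ with $v_i=(B^\top+f_i^\top Y)w_i$. The protocol uses only $y$, so $y=\Phi v$. These identities bound both $x$ and $u$. ∎

**Lemma 3 (Interpolation).** Let $z_1,\dots,z_k$ be a conjugation-invariant multiset in $1+s\le|z|\le1/s$, and let $0<\epsilon\le s/2$. On the union of the discs of radius $\epsilon$ about these points, let $h$ be analytic, with $|h|\le M$ and $h(\bar z)=\overline{h(z)}$. Then some real polynomial $S$ in $1/z$ interpolates $h$ at the points, with multiplicities, and satisfies $S(\infty)=0$ and $\|S\|_\infty\le C_{k,s}M\epsilon^{1-k}$.

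*Proof.* Let $Q$ be the Hermite interpolant of $z^kh$ of degree below $k$. It is real by uniqueness. Its $l$th Newton coefficient is

$$\frac1{2\pi\jmath}\oint\frac{z^kh(z)\,dz}{(z-z_1)\cdots(z-z_l)},$$

taken over the boundary of the union of the discs of radius $\epsilon/2$. This contour has length at most $k\pi\epsilon$, so the coefficient is at most $C_{k,s}M\epsilon^{1-l}$ in modulus. Take $S=Q/z^k$. ∎

### A. Model-based analysis for one-way links

Let $\mathcal G$ be a directed tree, so that $\mathcal N_i=\{p(i)\}$ for $i\ge1$. Write $(j,i]$ for the agents on the path from $j$ to $i$, excluding $j$.

**Definition 1.** The index $\Lambda$ is the infimum of all $L\ge0$ for which there are harmonic functions $g_i:\mathbb E\to[0,L]$, with $g_0=0$, such that

$$g_i(\lambda)\ge g_{p(i)}(\lambda)+\log|\lambda|\qquad\text{for all } i\ge1,\ \lambda\in\mathcal U_i. \tag{8}$$

Constant functions show that $\Lambda$ is finite. For identical unstable agents, it equals the depth of the tree times the logarithm of the spectral radius. For heterogeneous agents, $g_{p(i)}$ may be smaller at the poles of $i$ than at those of $p(i)$, and this can stop the growth.

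**Theorem 1 (Directed trees).** Under Assumption 1, let $\mathcal G$ be a directed tree and put $L:=\Lambda+2$.

1) It holds that
$$\Lambda-6\log L-C\le\log(1/r^*)\le\log\gamma^*\le CL\log L.$$
2) Suppose that $\mathcal G$ has polynomial growth. Suppose also that each follower's $\mathcal U_i$ is empty, one simple real pole, or one simple conjugate pair at distance at least $s$ from the real axis. Then
$$\log\gamma^*\le\Lambda+(\kappa+1)\log L+C.$$

In particular, over any family of trees with common $n,s,\kappa$, the conditions $\inf r^*>0$, $\sup\gamma^*<\infty$, and $\sup\Lambda<\infty$ are equivalent.

*Proof.*

*Step 1: The link transfer functions.* For a stabilizing protocol and $i\ge1$, put $T_i:=1-a_i\Phi_{ii}$. This function is stable and satisfies the usual interpolation constraints [16]:

$$T_i(\infty)=0,\qquad T_i-1\text{ vanishes on }\mathcal U_i\text{ with multiplicities}. \tag{9}$$

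By (5), $y_i=T_iy_{p(i)}+\Phi_{ii}v_i$. For $j$ on the path from $0$ to $i$, let $\Pi_{ij}:=\prod_{l\in(j,i]}T_l$, with $\Pi_{ii}=1$. Then

$$a_l\Phi_{il}=\Pi_{il}-\Pi_{i,p(l)}\quad(l\in(0,i]),\qquad \Pi_{ij}=1-\sum_{l\in(j,i]}a_l\Phi_{il}. \tag{10}$$

Since $\log|zT_i|$ is subharmonic, (9) gives the classical Poisson constraint (cf. [17])

$$P[\log|T_i|](\lambda)\ge\log|\lambda|,\qquad\lambda\in\mathcal U_i. \tag{11}$$

*Step 2: The lower bound.* Fix $0<r<r(K)$ and $\epsilon:=1/L$. On $\mathbb T$, define

$$b_i:=\max_j\big(\log|\Pi_{ij}|-\epsilon\,d(j,i)\big),$$

where $j$ runs over the path from $0$ to $i$. Then $b_0=0$, $b_i\ge0$, and $b_i\ge b_{p(i)}+\log|T_i|-\epsilon$. By (10),

$$e^{b_i}\le1+C\sum_{l\in(0,i]}e^{-\epsilon d(l,i)}|\Phi_{il}|.$$

Lemma 1 therefore gives $\int e^{b_i/3}dm\le Cr^{-1/3}/\epsilon$.

Let $M:=\log(1/r)+6\log L+C_0$, where the constant $C_0$ makes $M$ positive. Since $\max\{b-M,0\}\le3e^{(b-M)/3}$, we obtain $\int\max\{b_i-M,0\}\,dm\le C\epsilon$. The functions $g_i:=P[\min\{b_i,M\}]$ take values in $[0,M]$. By (11) and the bound on the Poisson kernel,

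$$g_i(\lambda)-g_{p(i)}(\lambda)\ge\log|\lambda|-C\epsilon\ge(1-C_1\epsilon)\log|\lambda|,\qquad\lambda\in\mathcal U_i.$$

Rescaling gives $(1-C_1\epsilon)\Lambda\le M$, which also holds trivially if $C_1\epsilon\ge1$. As $\epsilon\Lambda\le1$, the lower bound follows.

*Step 3: Realization.* Conversely, let $T_i$ be analytic near $\overline{\mathbb E}$, with real Taylor coefficients in $1/z$, and satisfy (9). Suppose that $|\Pi_{ij}|\le M\varsigma^{d(j,i)}$ on $\mathbb T$ for some $M$ and $0<\varsigma\le1$. We claim that

$$\gamma^*\le CM\sum_{d\ge0}V(d)\varsigma^d, \tag{12}$$

where $V(d)$ is the largest number of agents at distance $d$ downstream of one agent.

To make $T_i$ rational, truncate the Taylor series of $(1-T_i)/\prod_{\lambda\in\mathcal U_i}(1-\lambda/z)$. This preserves (9). For long truncations it preserves the finitely many product bounds, with $2M$ in place of $M$.

Use the protocol of Lemma 2 with the proper filters $k_{i,p(i)}:=a_iT_i/(1-T_i)$. The four local closed-loop maps $T_i$, $1-T_i$, $(1-T_i)/a_i$, and $a_iT_i$ are stable, and $(A_i,B,B^\top)$ is controllable and detectable. Each local loop is therefore Schur. The same holds for the leader, for which $\Phi_{00}=1/z$, so the cascade is Schur.

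By (10) and $\Phi_{i0}=\Pi_{i0}/z$, we have $|\Phi_{ij}|\le CM\varsigma^{d(j,i)}$ on $\mathbb T$. Also $\Phi_{ij}=0$ if there is no path from $j$ to $i$. Bounding the row and column sums and applying Lemma 2 proves (12).

*Step 4: The general upper bound.* Take a solution of (8) bounded by $\Lambda+1$, and average $g_i(z)$ with $g_i(\bar z)$. Multiply by a factor slightly above one, and then replace $z$ by $tz$ with $t>1$ close to one. We obtain a solution $g_i=\operatorname{Re}G_i\in[0,L]$, where $G_i$ is analytic near $\overline{\mathbb E}$ with real coefficients, and $G_0=0$.

For $\beta\ge1$, put $E_i:=\beta(G_i-G_{p(i)})$. Since $|\operatorname{Re}E_i|\le\beta L$, we have $|E_i'|\le C\beta L$ for $|z|\ge1+s/2$. By (8), it follows that $|e^{-E_i}|\le C(1+s)^{-\beta}$ within distance $s/(2\beta L)$ of $\mathcal U_i$. Lemma 3 gives an interpolant $S_i$ of $e^{-E_i}$ on $\mathcal U_i$ with

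$$\|S_i\|_\infty\le C(\beta L)^{n-1}(1+s)^{-\beta}.$$

Take $S_i=0$ if $\mathcal U_i$ is empty. For $\beta=C_2\log L$ with a large constant $C_2$, the bound is at most $1/(2\kappa)$.

The functions $T_i:=S_ie^{E_i}$ satisfy (9). The exponents telescope, so $|\Pi_{ij}|\le e^{\beta L}(2\kappa)^{-d(j,i)}$. Since $V(d)\le\kappa^d$, inequality (12) completes part 1).

*Step 5: The sharp upper bound.* Now take $\beta:=1+1/L$. Apply Lemma 3 with $\epsilon=s/3$ to a locally constant function. This gives real polynomials $H_i$ in $1/z$ with $\|H_i\|_\infty\le C$ and

$$H_i(\lambda)=\jmath\operatorname{sgn}(\operatorname{Im}\lambda)$$

at every unstable pole of follower $i$ and of its children. Put $H_0:=0$, $\vartheta_0:=0$, and

$$E_i:=\beta(G_i-G_{p(i)})+\vartheta_iH_i-\vartheta_{p(i)}H_{p(i)}.$$

Pick $\lambda_i\in\mathcal U_i$. Proceeding from the root, choose $\vartheta_i\in[-\pi,\pi]$ so that $c_i:=\lambda_ie^{-E_i(\lambda_i)}$ is real. This is automatic when $\lambda_i$ is real. If $\mathcal U_i$ is empty, set $c_i=\vartheta_i=0$.

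The $H$ terms are purely imaginary at $\lambda_i$, so (8) gives $|c_i|\le|\lambda_i|^{1-\beta}\le(1+s)^{-1/L}$. The functions $T_i:=c_iz^{-1}e^{E_i}$ satisfy (9), and

$$|\Pi_{ij}|\le Ce^L(1+s)^{-d(j,i)/L}.$$

With $V(d)\le(1+d)^\kappa$, inequality (12) yields $\gamma^*\le CL^{\kappa+1}e^L$. ∎

### B. Chains and controller order

On a chain, the linear program (8) reduces to one dimension.

**Theorem 2 (Directed chains).** Let $p(i)=i-1$, and let each follower have exactly one unstable pole $\lambda_i$. Put $\omega(z):=(z+1)/(z-1)$, and let $\chi_i$ be the smaller of $\omega(\lambda_i)/\omega(\lambda_{i+1})$ and its reciprocal. Then $\Lambda$ is the infimum of all $L>0$ for which the recursion

$$\theta_1=\frac{\pi\log|\lambda_1|}{2L},\qquad\theta_{i+1}=\arctan(\chi_i\tan\theta_i)+\frac{\pi\log|\lambda_{i+1}|}{2L} \tag{13}$$

keeps $\theta_1,\dots,\theta_N$ below $\pi/2$.

If all $\lambda_i$ lie in $[\lambda,\lambda+\delta]$, with $\lambda>1$ and $\delta>0$, then

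$$\Lambda\ge\frac{N\log\lambda}{1+N\tau},\qquad\tau:=\frac2\pi\arcsin\frac{\delta}{\lambda(\lambda+\delta)-1}. \tag{14}$$

If the poles alternate between the two endpoints, then also $\Lambda\le\log(\lambda+\delta)/\tau$.

*Proof.* The map $\omega$ takes $\mathbb E$ onto the right half-plane, and $\arctan$ takes that half-plane onto the strip $0<\operatorname{Re}z<\pi/2$. If (13) stays below $\pi/2$, set

$$g_i(z):=\frac{2L}\pi\operatorname{Re}\arctan\Big(\tan\theta_i\,\big(\omega(z)/\omega(\lambda_i)\big)^{\pm1}\Big).$$

For $i<N$, choose the sign so that the last factor equals $\chi_i$ at $\lambda_{i+1}$. Then (8) holds with equality.

Conversely, let $L>\Lambda$. As in Step 4, take a solution $g_i=\operatorname{Re}G_i<L$ with $G_i$ real on the real axis. For $i\ge1$, the minimum principle gives $g_i>0$. Hence $\operatorname{Re}\tan(\pi G_i/(2L))$ is positive and harmonic. Harnack's inequality in the variable $\omega$ gives

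$$\tan\frac{\pi g_i(\lambda_{i+1})}{2L}\ge\chi_i\tan\frac{\pi g_i(\lambda_i)}{2L}.$$

By (8) and induction, $\theta_i\le\pi g_i(\lambda_i)/(2L)<\pi/2$.

For the last assertions, let $\chi:=\omega(\lambda+\delta)/\omega(\lambda)$, so that $\chi_i\ge\chi$. The function $\theta-\arctan(\chi\tan\theta)$ attains its maximum at $\theta^*=\arctan\chi^{-1/2}$. The maximum equals $\arcsin\frac{1-\chi}{1+\chi}=\pi\tau/2$. Summing (13) gives $1>N\log\lambda/L-N\tau$, which proves (14).

For alternating poles and $L=\log(\lambda+\delta)/\tau$, each logarithmic term in (13) is at most $\pi\tau/2$. Induction then gives $\theta_i\le\theta^*<\pi/2$. ∎

Thus an arbitrarily small mismatch, suitably arranged, bounds $\Lambda$ at all lengths. The next result shows that static gains cannot exploit a small mismatch in this way.

**Theorem 3 (Controller order).** Under Assumption 1, consider $d$ consecutive followers on a path of a directed tree. Suppose each has an unstable pole $\lambda_l$ within distance $\delta$ of a point $\lambda$ with $|\lambda|\ge1+s$. If $K$ is stabilizing and their filters have McMillan degree at most $\nu$, then

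$$\log\frac1{r(K)}\ge\sum_l\log|\lambda_l|-\frac{2d(n+\nu)\delta}s-3\log d-C.$$

Hence $r(K)$ can stay away from zero as $d\to\infty$ only if $n+\nu\ge s\log(1+s)/(2\delta)$.

*Proof.* Each $T_l$ is a transfer function of a local loop with at most $n+\nu$ states. Reflect its exterior zeros in $\mathbb T$. Then $\log|T_l|$ is, on $\mathbb T$, a constant plus at most $2(n+\nu)$ terms $\pm\log|1-\xi/z|$ with $|\xi|\le1$.

Each term equals its own Poisson integral and changes by at most $\delta/s$ between $\lambda_l$ and $\lambda$. By (11),

$$P[\log|T_l|](\lambda)\ge\log|\lambda_l|-2(n+\nu)\delta/s.$$

Let $\Pi$ be the product of the $d$ functions $T_l$. Jensen's inequality, (10), and Lemma 1 give

$$\exp\big(\tfrac13P[\log|\Pi|](\lambda)\big)\le P[|\Pi|^{1/3}](\lambda)\le Cd\,r^{-1/3}$$

for every $0<r<r(K)$. Combining the two estimates proves the claim. ∎

### C. Model-based analysis for two-way links

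Let each follower have exactly one unstable pole $\lambda_i$. Put $\delta_{ij}:=\min\{1,|\lambda_i-\lambda_j|\}$ for followers, and $\delta_{i0}:=1$. With $\log(1/0)=\infty$, define

$$\Gamma:=\max_{i\ge1}\ \min_{j\ge0}\ \big\{d(j,i)\log|\lambda_i|+\log(1/\delta_{ij})\big\}. \tag{15}$$

In (15), an agent with a different pole plays the role of a leader, at an extra cost equal to the logarithm of the inverse mismatch.

**Theorem 4 (Two-way graphs).** Under Assumption 1, let $\mathcal G$ have polynomial growth, let all links between followers be two-way, and let each follower have exactly one unstable pole. Then

$$\Gamma-C\log(2+\Gamma)\le\log(1/r^*)\le\log\gamma^*\le\Gamma+C\log(2+\Gamma).$$

The upper bound is achieved by filters of order at most $n-1$, hence by static gains if $n=1$.

*Proof.*

*Step 1: The lower bound.* Let $i$ attain the maximum in (15), and put $D:=\lceil\Gamma/\log|\lambda_i|\rceil\le d(0,i)$. The set $\mathcal B:=\{j:d(j,i)<D\}$ consists of at most $D^\kappa$ followers.

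Fix a stabilizing $K$ and $0<r<r(K)$. By (5), the follower block of $\Phi$ is the inverse of a matrix with row sums $a_j+k_{j0}$, where $k_{j0}=0$ if $0\notin\mathcal N_j$. Therefore

$$\Psi:=1-\sum_{j\in\mathcal B}\Phi_{ij}a_j=\sum_{j\ge1,\,j\notin\mathcal B}\Phi_{ij}a_j+\sum_{j\ge1}\Phi_{ij}k_{j0}.$$

The first expression shows that $\Psi$ is stable and that $\int|\Psi|^{1/3}dm\le CD^\kappa r^{-1/3}$. The second shows that $\Psi=O(z^{-D})$. By (7), $|\Psi(\lambda_i)|\le CD^{3\kappa}e^{-\Gamma}/r$.

For $j\in\mathcal B$ we have $|a_j(\lambda_i)|\le C\delta_{ij}$. Lemma 1 and (15) then give $|\Phi_{ij}(\lambda_i)a_j(\lambda_i)|\le Ce^{-\Gamma}/r$. Evaluating the definition of $\Psi$ at $\lambda_i$ yields $1\le CD^{3\kappa}e^{-\Gamma}/r$, as required.

*Step 2: Selecting pairs.* Give each link $\{j,k\}$ between followers the cost $\log(1/\delta_{jk})$. We build a set of *sources*, starting with the leader at cost zero. Let $\phi_i$ be the least cost of a path from a current source to $i$. A path costs the cost of its source plus $\log|\lambda_l|$ for each agent $l$ that it enters.

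Scan the links of finite cost in nondecreasing order of cost. Accept $\{j,k\}$ if its cost is strictly below the current $\min\{\phi_j,\phi_k\}$. In that case, make both endpoints sources with that cost.

By the order of the scan, accepted links are disjoint, and the final $\phi$ of each source equals its own cost. Every link, accepted or not, satisfies

$$\max\{\phi_j,\phi_k\}\le\log(1/\delta_{jk})+\log(1/s). \tag{16}$$

Fix a follower $i$, let $j$ attain its minimum in (15), and put $d:=d(j,i)\le C\Gamma$. Walk from $i$ toward $j$ along a shortest path. Stop at the first link that leads to the leader or has pole gap at least $\delta_{ij}/d^2$. Such a link exists by the triangle inequality.

At most $d$ agents are visited before crossing this link, and their poles lie within $1/d$ of $\lambda_i$. Their total cost is at most $d\log|\lambda_i|+1$. Together with (16), this gives

$$\bar\phi:=\max_i\phi_i\le\Gamma+C\log(2+\Gamma). \tag{17}$$

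*Step 3: The protocol.* For followers, write $a_i=(z-\lambda_i)m_i$. Here $m_i$ is a polynomial in $1/z$ of degree at most $n-1$, with a stable inverse bounded by $C$. Use the protocol of Lemma 2 with $k_{ij}=c_{ij}m_i$, where the constants $c_{ij}$ vanish except in two cases.

- For an accepted link $\{j,k\}$, set $c_{jk}=\lambda_j^2/(\lambda_j-\lambda_k)$ and $c_{kj}=\lambda_k^2/(\lambda_k-\lambda_j)$.
- Each follower $i$ that is not a source has a neighbor $p(i)$ with $\phi_i=\phi_{p(i)}+\log|\lambda_i|$. Set $c_{i,p(i)}=\lambda_i$.

After division of (5) by $m_i$, an accepted pair has the system matrix

$$F=\begin{bmatrix}\lambda_j-c_{jk}&c_{jk}\\c_{kj}&\lambda_k-c_{kj}\end{bmatrix}.$$

Its trace and determinant vanish. Its resolvent $z^{-1}I+z^{-2}F$ thus has norm at most $C/\delta_{jk}=Ce^{\phi_j}$ on $\mathbb T$. Every other follower obeys $zy_i=\lambda_iy_{p(i)}+v_i/m_i$.

The interconnection is block triangular and all filters have finite impulse responses. The closed-loop characteristic polynomial is therefore a power of $z$ times $\prod_im_i$, so the protocol is stabilizing.

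Following parents back to a source gives $|\Phi_{ij}|\le Ce^{\bar\phi}$ on $\mathbb T$, and $\Phi_{ij}=0$ unless $d(j,i)\le1+C\bar\phi$. By polynomial growth, all row and column sums are at most $C(2+\bar\phi)^\kappa e^{\bar\phi}$. Lemma 2 and (17) complete the proof. ∎

**Corollary 1 (Three regimes).** Fix $n$, $s$, and $\lambda>1$. Consider a chain satisfying Assumption 1 with one unstable pole per follower, alternately $\lambda$ and $\lambda+\delta$. Let $\delta\to0$ and $N\delta\to\infty$.

1) With one-way links, every static stabilizing protocol has $\log(1/r(K))\ge(1-o(1))N\log\lambda$.
2) With one-way links and arbitrary filters,
$$\log(1/r^*)\sim\log\gamma^*\sim\frac{\pi(\lambda^2-1)\log\lambda}{2\delta}.$$
No arrangement of poles in $[\lambda,\lambda+\delta]$ has a smaller leading term.
3) With two-way links between followers, $\log(1/r^*)\sim\log\gamma^*\sim\log(1/\delta)$.

*Proof.* Part 1) is Theorem 3 with $\nu=0$. Part 2) follows from Theorems 1 and 2, since $\tau\sim2\delta/(\pi(\lambda^2-1))$. For part 3), formula (15) gives $\Gamma=\log(1/\delta)+O(1)$, and Theorem 4 applies. ∎

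### D. Data-driven consensus

Let $Z$ be the matrix with columns $\zeta(T)$. Let $\underline\zeta^2$ be the smallest eigenvalue of $ZZ^\top/\rho$, with $\underline\zeta\ge0$, and let $\bar y:=\max_{i,T}|y_i(T)|$.

**Theorem 5 (Noise tolerance).** Under Assumption 1, the following statements hold.

1) If $\bar w<\underline\zeta/(2\gamma^*)$, the data are informative. In fact, one protocol stabilizes all of $\Sigma_q$ for uniform weights $q$. For sufficiently small $\sigma>0$, its event-triggered implementation gives $x(t)\to0$ for all these models.
2) If $\bar w>2\bar y\,r^*$ and the actual noise satisfies $\|w(T)\|\le\bar w/2$, the data are not informative. In particular, no protocol (2) stabilizes all of $\Sigma_q$, for any $q$.

*Proof.* 1) Let a member of $\Sigma_q$ differ from the true model by $\Delta$. Both residual matrices have norm at most $\bar w\sqrt\rho$. Hence $\|\Delta Z\|\le2\bar w\sqrt\rho$ and $\|\Delta\|\le2\bar w/\underline\zeta$. Choose $K$ with $2\bar w\gamma(K)<\underline\zeta$ and apply the small-gain theorem.

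Under the ETS, $\varrho_i\ge-\alpha_1\eta_i$ after the broadcasts of each step. By (3) and induction, $\eta_i\ge0$, so every partial sum of $\varrho_i$ is at least $-\eta_i(0)$. Writing $\|\cdot\|_t$ for the $\ell_2$ norm on $[0,t]$, we obtain

$$\|e\|_t^2\le\sum_i\eta_i(0)+5\kappa\sigma\|\hat x\|_t^2.$$

The loop is a stable linear system driven by $e$. Thus $\|\hat x\|_t\le M_0+M\|e\|_t$, where $M_0$ depends on the initial state and $M$ is uniform over the compact ball of perturbations $\Delta$. If $10\kappa\sigma M^2<1$, then $e$ and $\hat x$ are square summable. Hence $x=\hat x+e\to0$.

2) The true model belongs to $\Sigma$, so only stabilizing protocols need be considered. For any such protocol, some coupling (4) with $|\mu|\bar y\le\bar w/2$ destroys Schur stability. Adding this coupling to the true model changes each residual by at most $\bar w/2$. The resulting model therefore belongs to $\Sigma$. ∎

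**Remark 1 (Conditioning).** The two data factors need not depend on $N$. If the experiment can be restarted, the rows of $Z$ can be taken from a Hadamard matrix, giving $\underline\zeta=\bar y=1$. The threshold for $\bar w$ is then $e^{-\Lambda}$ in the setting of Theorem 1, part 2), up to powers of $2+\Lambda$. In the setting of Theorem 4 it is $e^{-\Gamma}$, up to powers of $2+\Gamma$.

**Remark 2 (Scope of the converse).** Part 2) concerns communication at every step. It applies to every ETS certificate that also covers zero triggering error, such as a sector-bound certificate with unit sampling period. It makes no claim about arbitrary nonlinear protocols.

The converse also uses the couplings between followers that the stacked representation admits. If these are excluded by prior knowledge, part 2) no longer applies. The lower bounds on $1/r(K)$ still bound the gain from $w$ to the errors $x_i-x_0$, because $\max_{i,j\ge1}\|\Phi_{ij}\|_\infty\ge1/r(K)$.

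## IV. Example

Consider a chain with an even number of scalar followers, with poles $2$ and $2.1$ in alternation, and a leader with pole $2$. All numbers below are evaluations of closed-form expressions.

(*One-way links, static gains.*) A local closed-loop pole $\xi_l\in(-1,1)$ gives $T_l=(\lambda_l-\xi_l)/(z-\xi_l)$, so $T_l(2)\ge1$. The maximum principle for $z^N\Pi_{N0}$ gives $\|\Pi_{N0}\|_\infty\ge2^N$ for every stabilizing choice of gains.

(*One-way links, filters.*) Here $\tau=(2/\pi)\arcsin(1/32)$, and Theorem 2 gives $34.8\le\lim_{N\to\infty}\Lambda\le37.3$. A simple suboptimal design shows the mechanism. With $h(z):=(2z+1)/(2z-1)$, take

$$T_{\rm odd}=\frac2z\Big(\frac{h(z)}{h(2)}\Big)^{60},\qquad T_{\rm even}=\frac{2.1}z\Big(\frac{h(2.1)}{h(z)}\Big)^{60}.$$

Both satisfy (9), and each is very large on part of $\mathbb T$. Their product has constant modulus $4.2\,(39/40)^{60}<0.92$, so the gain is bounded independently of $N$. The arrangement of the agents is essential. If the same followers are sorted by pole, (13) gives $\Lambda\ge N\log2/(1+\tau)$.

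(*Two-way links.*) Pair consecutive followers and use

$$u_{2l-1}=40(x_{2l-1}-x_{2l}),\qquad u_{2l}=-44.1(x_{2l}-x_{2l-1}),\qquad u_0=-2x_0.$$

Each pair has the nilpotent closed-loop matrix

$$F=\begin{bmatrix}42&-40\\44.1&-42\end{bmatrix},\qquad\|F\|=84.1.$$

Thus $\|\Phi\|_\infty\le85.1$ and $\gamma(K)<280$. By Theorem 5, the data are informative whenever $\bar w<\underline\zeta/560$, for every even $N$.

## V. Concluding Remarks

For single-input agents in a common companion form, we related the noise tolerance of stacked data to the placement of the unstable poles on the graph. Heterogeneity can make this tolerance independent of the network size. On an alternating chain, a mismatch $\delta$ yields $e^{-\Theta(1/\delta)}$ over one-way links and requires high-order filters, whereas two-way links yield $\delta^{1+o(1)}$. We have not determined the sharp exponent for several unstable modes per follower. Multi-input agents, general directed graphs, poles on the unit circle, and longer sampling periods also remain open.
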